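# The Choice of Basis in Data-Driven Stabilization with State-Dependent Representation: From Fixed to Data-Adapted Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the basis of a function library affects the data-driven stabilization method of Li, Huang, and Zhao, which imposes linear matrix inequalities (LMIs) at the vertices of a box around the basis functions. Changing the nonconstant basis functions within their span leaves the data-consistent systems unchanged, but it changes the box. We define the price of a basis as the amplification of the nonlinear terms, column by column and with either sign, that a basis-free version of the LMIs must tolerate in order to imply the vertex LMIs. Suppose each column uses the polynomials of degree at most $d$ in one state coordinate. The worst-case price is then exponential in $d$ for monomials and of order $\sqrt d$ for the best basis fixed in advance. A basis chosen after seeing full-rank noisy data achieves $O(\sqrt{n+m})$ for every degree, where $n$ and $m$ are the state and input dimensions. This order is optimal when $m\le n\le d$. For polynomials in $k$ coordinates, an explicit randomized construction achieves $O(\sqrt{(n+m)k\ln(2d)})$.

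## I. Introduction

Direct data-driven control of a nonlinear system needs prior knowledge of its nonlinearities. This knowledge is often a library of functions whose linear combinations contain the dynamics [1], [2]. Li, Huang, and Zhao [1] use such a library for each column of the matrices in $x^+=A(x)x+B(x)u$. They bound every basis function over a ball, handle the noise by Petersen's lemma [3], and solve LMIs at the vertices of the resulting box. A solution gives a stabilizing gain and a region of attraction (ROA).

The prior knowledge in this method is only the span of the library. Monomials and Chebyshev polynomials, for example, describe the same plants and the same data-consistent systems. Their boxes are different, however. We ask which basis should be used, and whether the conservatism of the box must grow with the size of the library.

*Related Work:*

For known models, coordinate changes are an established way to reduce overbounding. Principal components are used in [4] and small bounding boxes in [5], while [6] selects a Takagi–Sugeno model that preserves LMI performance near the origin. To our knowledge, no bound on the loss of the best basis is available when the coefficients are known only through noisy data. The matrix cube theorem [7] bounds the loss of relaxing the LMIs over a given box. We borrow its notion of tightness and apply it to the choice of the box. The exponential ill-conditioning of monomials is classical [8].

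A direct geometric approach would approximate the symmetric convex hull of the library values by a parallelepiped. This is a Banach–Mazur problem [9], and for polynomials its loss necessarily grows with the degree. We avoid it by showing that the box only has to fit inside a multiple of one data-dependent ellipsoid.

Our degree-independent bound uses Bourgain's extension of Grothendieck's theorem [10] and the barrier method of [11]. It also needs an orthonormal basis with small entries for an arbitrary subspace. The closest results known to us are [12], which by duality gives such a family with no restriction on the number of vectors, and [13], which gives bounded orthonormal polynomials spanning all but a small fraction of the space. A library basis must have exactly the right number of elements, so we prove the required statement here.

*Contributions:*

We keep the constant function in every basis and measure only the conservatism caused by the box within each column. The results are as follows.

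- For a basis fixed before the experiment, we determine the worst-case price within a factor of two. For univariate polynomials of degree $d$, it is at least $2^{d-2}$ for monomials and at least $\sqrt d/8$ for every basis. Chebyshev polynomials attain the latter order.
- For any continuous library and full-rank data, we construct a basis with price at most $23\sqrt{(n+m)\ln(2M)}$. Here $M$ is the number of points needed to estimate maxima over the ball within a factor of two.
- For univariate polynomial libraries and nodal libraries, such as hat functions, we prove that some data-adapted basis has price $O(\sqrt{n+m})$, whatever the library size. For polynomial state columns, constant input columns, and $m\le n$, the optimal order is $\sqrt{\min\{n,d\}}$.

*Notations and Definition:*

The Euclidean, sum, and maximum norms of a vector are $|v|$, $|v|_1$, and $|v|_\infty$. The spectral norm is $\|\cdot\|$, and $\|A\|_\Gamma:=\|\Gamma^{-1/2}A\Gamma^{1/2}\|$ for $\Gamma\succ0$. Parentheses stack vectors, and $*$ marks a symmetric block. Let $\mathcal B_r:=\{x:|x|\le r\}$. For a function $f$, let $\|f\|_r:=\max_{\mathcal B_r}|f|$ and $\operatorname{osc}f:=\max_{\mathcal B_r}f-\min_{\mathcal B_r}f$.

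The Chebyshev polynomial of degree $d$ is $\mathsf T_d$. We write $\mathcal P_d$ for the polynomials of degree at most $d$ in one specified state coordinate that vanish at the origin. A finite set $X\subset\mathcal B_r$ is *norming* for a function space $F$ if $\|f\|_r\le2\max_X|f|$ for all $f\in F$.

## II. Fixed Bases

### A. Problem Formulation

Consider
$$x^+=A(x)x+B(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\qquad p:=n+m. \tag{1}$$

**Assumption 1.** The $j$-th column of $[A(x)\ B(x)]$ is $E_j\,(1,\varphi_j(x))$ with $E_j$ unknown. The known map $\varphi_j:\mathbb R^n\to\mathbb R^{N_j}$ is continuous, satisfies $\varphi_j(0)=0$, and has entries that are linearly independent on $\mathcal B_r$.

The condition $\varphi_j(0)=0$ is a normalization, since adding constants to $\varphi_j$ does not alter the test of [1]. Columns with $N_j=0$ are allowed and need no basis. Let $F_j$ be the span of the entries of $\varphi_j$, and let $E:=[E_1\cdots E_p]$. For $\delta=(\delta_1,\dots,\delta_p)$, define
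$$Q_\delta:=\operatorname{blkdiag}\big((1,\delta_1),\dots,(1,\delta_p)\big).$$
Then $[A(x)\ B(x)]=EQ_{\varphi(x)}$.

Samples $(x_t,u_t,x_t^+)$ are collected from one or several trajectories. Let $\Phi$ have columns $Q_{\varphi(x_t)}(x_t,u_t)$, and let $X_1$ have columns $x_t^+$.

**Assumption 2.** The matrix $\Phi$ has full row rank, and $X_1=E\Phi+D$ with $DD^\top\preceq\Theta$ for a known $\Theta$.

Both assumptions hold throughout. The data are called *noise-free* if $\Theta=0$. Set
$$\mathbf A:=\Phi\Phi^\top,\quad \mathbf Z:=X_1\Phi^\top\mathbf A^{-1},\quad \mathbf Q:=\Theta-(X_1-\mathbf Z\Phi)(X_1-\mathbf Z\Phi)^\top. \tag{2}$$
The decision variables are $\Gamma\succ0$, $Y$, and $\epsilon>0$. With $\Lambda:=[\Gamma\ Y^\top]^\top$, the LMI of [1, Thm. 4] is equivalent, by a Schur complement, to
$$\begin{bmatrix}\Gamma-\mathbf Q&\mathbf ZQ_\delta\Lambda\\ *&\Gamma-\epsilon I-\Lambda^\top Q_\delta^\top\mathbf A^{-1}Q_\delta\Lambda\end{bmatrix}\succeq0. \tag{3}$$
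The *vertex LMIs* require (3) whenever every $\delta_j$ is a vertex of
$$\mathcal X(\varphi_j):=\prod_i\Big[\min_{\mathcal B_r}\varphi_{ji},\ \max_{\mathcal B_r}\varphi_{ji}\Big].$$
By convexity, (3) then holds on the whole boxes. By [1, Thm. 4], the gain $K=Y\Gamma^{-1}$ stabilizes (1), with an ROA determined by $(r,\Gamma,\epsilon)$.

A change of basis replaces $\varphi_j$ by $T_j\varphi_j$ with $T_j$ invertible. If $T:=\operatorname{blkdiag}(1,T_1,\dots,1,T_p)$, then $(\mathbf A,\mathbf Z,\mathbf Q)$ becomes $(T\mathbf AT^\top,\mathbf ZT^{-1},\mathbf Q)$. Hence (3) at $(T_j\delta_j)_j$ in the new basis is (3) at $\delta$ in the old one. In particular, the following condition does not depend on the basis:
$$\mathrm L(\kappa):\quad \text{(3) holds for all }\delta_j\in\kappa S_j,\qquad S_j:=\operatorname{conv}\{\pm\varphi_j(x):x\in\mathcal B_r\}.$$
This condition uses the actual values of each column library, amplified by $\pm\kappa$. Like every box, it lets different columns vary independently.

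For given data, the *price* of a basis is the infimum of all $\kappa\ge1$ such that every solution of $\mathrm L(\kappa)$ solves the vertex LMIs. Thus, if $\kappa$ exceeds the price, the vertex LMIs retain every gain and every ROA certified by $\mathrm L(\kappa)$. The *worst-case price* is the supremum over plants and data.

**Problem 1.** Determine how small the worst-case price can be when the basis is chosen (i) before and (ii) after the data are collected.

### B. Price of a Fixed Basis

Our lower bounds use the following observation.

**Lemma 1.** *Let the data be noise-free, and let $A_\delta:=EQ_\delta[I\ K^\top]^\top$ with $K=Y\Gamma^{-1}$. Then (3) implies $\|A_\delta\|_\Gamma<1$. Conversely, if $\|A_\delta\|_\Gamma<1$ on a compact set of $\delta$, then $(t\Gamma,tY,t\epsilon)$ satisfies (3) on that set for some $t,\epsilon>0$.*

*Proof.* Here $\mathbf Z=E$ and $\mathbf Q=0$, so (3) reads
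$$\Gamma A_\delta^\top\Gamma^{-1}A_\delta\Gamma+\Lambda^\top Q_\delta^\top\mathbf A^{-1}Q_\delta\Lambda\preceq\Gamma-\epsilon I.$$
This gives the first claim. For the second, choose $\epsilon$ so that the first term is at most $\Gamma-2\epsilon I$ on the compact set. Under the scaling, the second term is multiplied by $t^2$ and the others by $t$, so a small $t$ suffices. ∎

For $f=c^\top\varphi_j$, the width of the box in the direction $c$ is
$$[f]:=\sum_i|c_i|\operatorname{osc}\varphi_{ji}\ \ge\ \operatorname{osc}f\ \ge\ \|f\|_r .$$
Define $\chi(\varphi_j):=\max\{[f]/\|f\|_r:0\ne f\in F_j\}$ and $\chi:=\max_j\chi(\varphi_j)$.

**Theorem 1.** *The worst-case price of a fixed basis lies in $[\chi/2,\chi]$. Moreover, there is a plant for which, with noise-free data, the vertex LMIs are infeasible while $\mathrm L(\kappa)$ is feasible for every $\kappa<\chi/2$.*

*Proof.* Each box lies in $\chi S_j$. Conversely, placing a function that attains $\chi$ in one entry of the plant makes the box impossible to stabilize. Details are in Appendix A. ∎

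### C. Polynomial Libraries

**Lemma 2.** *Let $2\le\nu\le\lceil d/2\rceil$. There is $b=(b_1,\dots,b_\nu)$, with $b_i\in\mathcal P_d$ and $|b(x)|_1\le2$ on $\mathcal B_r$, that has the following property. For every basis of $\mathcal P_d$, every matrix $O$ with $\nu$ orthonormal columns, and a uniformly random sign vector $s$,*
$$\mathbb E\,[s^\top Ob]\ge\sqrt{\nu/2}.$$

*Proof.* Apply Khintchine's inequality to a polynomial partition of unity. Details are in Appendix B. ∎

**Theorem 2.** *For $F_j=\mathcal P_d$, the monomials have $\chi(\varphi_j)\ge2^{d-1}$. The basis $\mathsf T_i(\cdot/r)-\mathsf T_i(0)$, $i=1,\dots,d$, has $\chi(\varphi_j)\le\sqrt{8d}$. Every basis has $\chi(\varphi_j)\ge\sqrt d/4$.*

*Proof.* Let $d'\in\{d-1,d\}$ be odd. Then $f=\mathsf T_{d'}(\cdot/r)$ lies in $\mathcal P_d$ and has norm one, and its leading monomial contributes $2^{d'}$ to $[f]$. In the Chebyshev basis, Parseval's identity gives $|c|\le\sqrt2\|f\|_r$, so $[f]=2|c|_1\le\sqrt{8d}\|f\|_r$. The last claim is trivial for $d\le2$. For $d\ge3$, it follows from Lemma 2 with $\nu=\lceil d/2\rceil$ and $O=I$, because $\|s^\top b\|_r\le2$. ∎

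## III. Data-Adapted Bases

### A. Reduction to One Ellipsoid per Column

The variable $\delta_j$ affects (3) through a few linear functionals and through the quadratic form $\mathbf A^{-1}$. Both are known once the data are collected.

Let $\iota_j$ be the coordinate embeddings for which $Q_\delta z=Q_0z+\sum_jz_j\iota_j\delta_j$. Define
$$H_j:=\iota_j^\top\mathbf A^{-1}\iota_j,\qquad \rho_j^2:=\max_{\sigma\in S_j}\sigma^\top H_j\sigma,\qquad G_j:=\begin{bmatrix}\mathbf Z\\ Q_0^\top\mathbf A^{-1}\end{bmatrix}\iota_j .$$
The matrix $G_j$ has at most $2p$ rows, however large $N_j$ is. By John's theorem [9], the minimum-volume ellipsoid around $G_jS_j$ provides $J_j\succeq0$ with
$$G_jS_j\subseteq\{y\in\operatorname{im}G_j:y^\top J_jy\le1\}\subseteq\sqrt{2p}\,G_jS_j. \tag{4}$$
Set
$$W_j:=\tfrac12\big(H_j/\rho_j^2+G_j^\top J_jG_j\big)\succ0. \tag{5}$$
Then $\varphi_j^\top W_j\varphi_j\le1$ on $\mathcal B_r$. The matrix $W_j$ does not depend on the decision variables.

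**Lemma 3.** *Let $\beta\ge1$, and suppose that for every $j$,*
$$T_j^\top T_j\succeq W_j,\qquad \sum_i\|(T_j\varphi_j)_i\|_r^2\le\beta^2. \tag{6}$$
*Then the basis $(T_j\varphi_j)_j$ has price at most $4\beta\sqrt p$.*

*Proof.* By (6), the new box lies in the ellipsoid $\delta_j^\top W_j\delta_j\le\beta^2$. Inclusion (4) then controls the terms of (3) that depend on $G_j\delta_j$, and averaging over signs controls the remaining term. Details are in Appendix C. ∎

### B. Randomized Basis Design

**Theorem 3.** *Suppose each $F_j$ has a norming set with at most $M$ points. Let $T_j=O_jW_j^{1/2}$, where $O_j$ is a uniformly random orthogonal matrix. For each $j$, (6) holds with $\beta^2=32\ln(2M)$ with probability at least $1/2$. Redrawing each $O_j$ until it does gives a basis with price at most*
$$23\sqrt{(n+m)\ln(2M)}.$$
*If each $F_j$ consists of polynomials of degree at most $d$ in $k$ state coordinates, one can take $\ln(2M)\le k\ln(10d^2)$.*

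*Proof.* The expected value of the sum in (6) is the second moment of a Gaussian supremum, which the norming set reduces to a finite maximum. Details are in Appendix D. ∎

Checking (6) requires only the entrywise bounds that are needed anyway to form the box.

### C. A Bound Independent of the Library Size

We call $F_j$ *nodal* if $F_j$ and the constants together are spanned by functions $\phi_0,\dots,\phi_{N_j}$ with the following properties. They are nonnegative and sum to one on $\mathcal B_r$, and $\phi_l(x_l)=1$ at some points $x_l\in\mathcal B_r$. Hat functions are an example, and any number of variables is allowed.

Three lemmas remove the logarithm from Theorem 3. The first is purely geometric.

**Lemma 4.** *There is an absolute constant $C_0$ such that every subspace of every $\mathbb R^M$ has an orthonormal basis $(u_i)$ with $\sum_i|u_i|_\infty^2\le C_0$.*

*Proof.* We draw the vectors one at a time from a Gaussian density confined to a small cube. This density remains nearly isotropic, so the projections of all coordinate vectors on the remaining subspace shrink together. The cube can therefore shrink as well. Details are in Appendix E. ∎

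In the next two lemmas, $\varphi$ is a basis of an $N$-dimensional space $F$ that is either $\mathcal P_N$ or nodal. The matrix $W\succeq0$ satisfies $\varphi^\top W\varphi\le1$ on $\mathcal B_r$.

**Lemma 5.** *There is an absolute constant $\tau$ such that $W\preceq\tau^2\Sigma$ for some convex combination $\Sigma$ of matrices $vv^\top$ with $\|v^\top\varphi\|_r\le1$.*

*Proof.* The dual statement follows from the little Grothendieck inequality in the nodal case and from Bourgain's theorem in the polynomial case. Details are in Appendix F. ∎

**Lemma 6.** *There is an invertible $T\in\mathbb R^{N\times N}$ with $T^\top T\succeq W$ and $\sum_i\|(T\varphi)_i\|_r^2\le30\tau^2(1+60C_0)$.*

*Proof.* A barrier argument selects $\lfloor N/2\rfloor$ of the vectors in Lemma 5. We perturb them and complete them to a basis by Lemma 4. Details are in Appendix G. ∎

We can now state the main result.

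**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose each nonzero $F_j$ is nodal or equals $\mathcal P_{d_j}$ for some $d_j$. Then, for all data satisfying Assumption 2, some basis has price at most $C\sqrt{n+m}$.*

*Proof.* Apply Lemma 6 to each $W_j$ in (5), and then apply Lemma 3. ∎

### D. Discussion on Optimality

The dependence on the state dimension cannot be removed.

**Theorem 5.** *Let $n\ge2$, $d\ge3$, and $\nu:=\min\{n,\lceil d/2\rceil\}$. Let $F_j=\mathcal P_d$ in the coordinate $x_j$ for $j\le n$, and let the input columns be constant.*

*(i) For some plant with noise-free data, every basis has price at least $\sqrt\nu/8$.*

*(ii) For some plant with noise-free data, the vertex LMIs are infeasible in every basis, while $\mathrm L(\kappa)$ is feasible for all $\kappa<\frac1{16}\sqrt{\nu/\ln(82\nu)}$.*

*Proof.* The plants have columns proportional to $Ob$, with $b$ from Lemma 2. Whatever the basis, the box is wide on average over sign directions. Details are in Appendix H. ∎

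For this library and $m\le n$, Theorems 1, 2, 4, and 5(i) answer Problem 1 up to absolute constants. The optimal order is $\sqrt d$ before the data are collected and $\sqrt{\min\{n,d\}}$ afterwards.

**Remark 1.** A change of basis does not reduce the number of vertices. However, each entry of $\delta$ enters the LMI of [1] through a matrix of rank at most two. The matrix cube theorem [7] therefore gives a sufficient condition of polynomial size that holds whenever the LMI holds on the box dilated by $\pi/2$ about its center. The proof of Lemma 3 covers this dilated box with $\pi\beta/2$ in place of $\beta$. Theorems 3 and 4 thus extend to the polynomial-size condition with an extra factor $\pi/2$. ∎

## IV. Comparative Study

Table I collects the bounds for the library of Theorem 5 with $m\le n$.

**Table I. Worst-case price for polynomial libraries.**

| Basis | Worst-case price |
|---|---|
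| Monomials | at least $2^{d-2}$ |
| Best fixed basis | between $\sqrt d/8$ and $\sqrt{8d}$ |
| Randomized data-adapted basis | at most $23\sqrt{(n+m)\ln(10d^2)}$ |
| Best data-adapted basis | of order $\sqrt{\min\{n,d\}}$ |

The following closed-form example shows that the basis matters even for a linear plant and a small library. Let $x^+=x+u$ and $r=1$. The state column is constant. The input column uses the continuous piecewise-linear functions on $[-1,1]$ with nodes $t_0=0,t_1,\dots,t_N$, which include $\pm1$.

We sample at $(x,u)=(t_l,\pm1)$ for all $l$. The realized noise is zero, but only a bound $\Theta>0$ is known. Then $\mathbf Q=\Theta$ and $\mathbf A=\operatorname{blkdiag}(a,\mathbf A_u)$ with $a=2\sum_lt_l^2\ge4$.

Let $\lambda$ be the maximum of $(1,\delta)^\top\mathbf A_u^{-1}(1,\delta)$ over the box. Optimizing (3) over $\Gamma$ shows that a gain $K$ is certified exactly when
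$$|1+K|+\sqrt{\Theta(1/a+\lambda K^2)}<1.$$
Since $1-|1+K|\le\min\{|K|,1\}$, such a gain exists exactly when $K=-1$ works, that is, when $\Theta<1/(1/a+\lambda)$.

With the constant and the hat functions at $t_1,\dots,t_N$ as the basis, the quadratic form equals $\frac12\big(|\delta|^2+(1-\sum_i\delta_i)^2\big)$. Hence $\lambda=(N^2-N+1)/2$.

Now let $N+1$ be a power of two, and take the functions whose nodal values are the rows of the Sylvester–Hadamard matrix. Then $\mathbf A_u=2(N+1)I$ and $\lambda=1/2$. The library itself attains this value at the nodes, so this box loses nothing. For $N=15$, the change of basis multiplies the admissible noise energy by at least $141$, with the same samples and the same number of LMIs.

## V. Conclusion

We have shown that the basis of the library is a design variable in the method of [1]. For univariate polynomial libraries, the worst-case price of every fixed basis grows with the degree, while that of a suitable data-adapted basis does not. The stability and ROA guarantees of [1] apply unchanged, because only the basis is replaced.

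The price does not include the conservatism of the quadratic Lyapunov function, the common Petersen multiplier, or the independent treatment of columns. The constant in Theorem 4 is large and we have not evaluated it, so Theorem 3 is the construction intended for computation. We do not know whether the logarithmic dependence on the degree can be removed for polynomials in several variables.

## Appendix: Proofs of the Theoretical Results

### A. Proof of Theorem 1

The box $\mathcal X(\varphi_j)$ contains the origin. For $\delta_j$ in this box and $f=c^\top\varphi_j$, we therefore have
$$c^\top\delta_j\le[f]\le\chi\|f\|_r=\chi\max_{\sigma\in S_j}c^\top\sigma .$$
Thus $\mathcal X(\varphi_j)\subseteq\chi S_j$, which proves the upper bound.

For the lower bound, choose $j$ and $f=c^\top\varphi_j$ with $[f]=2$ and $\|f\|_r=2/\chi$. Over the box, $c^\top\delta_j$ covers an interval of length two that contains zero. After replacing $f$ by $-f$ if necessary, this interval contains $-1$. In the two plants below, all other components of $x^+$ are zero.

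*Case $j\le n$.* Take $x_j^+=f(x)x_j+u_1$. For any gain, $A_\delta$ has the eigenvalue $c^\top\delta_j+K_{1j}$, whose modulus is at least one somewhere on the box. For $K=0$, we have $\|A_\delta\|\le2\kappa/\chi$ when $\delta_j\in\kappa S_j$.

*Case $j=n+i$.* Take $x_1^+=x_1+(1+f(x))u_i$. Where $c^\top\delta_j=-1$, the matrix $A_\delta$ has the eigenvalue one for any gain. For $u_i=-x_1$, we have $\|A_\delta\|\le2\kappa/\chi$ when $\delta_j\in\kappa S_j$.

In both cases, Lemma 1 gives the claim. ∎

### B. Proof of Lemma 2

Let $t_1,\dots,t_\nu$ be the zeros of $\mathsf T_\nu$. The classical Hermite–Fejér polynomials
$$\eta_i(t)=(1-tt_i)\Big(\frac{\mathsf T_\nu(t)}{\nu(t-t_i)}\Big)^2$$
have degree at most $2\nu-1\le d$. They are nonnegative on $[-1,1]$, sum to one, and satisfy $\eta_i(t_i)=1$. Put $b_i:=\eta_i(\cdot/r)-\eta_i(0)$. Then $|b|_1\le2$ and $\operatorname{osc}b_i=1$.

Expand $b=\sum_lc_l\varphi_l$ in the given basis, with $c_l\in\mathbb R^\nu$. Khintchine's inequality $\mathbb E|s^\top y|\ge|y|/\sqrt2$ [14] and the bound $|Oc_l|=|c_l|\ge|c_l|_1/\sqrt\nu$ give
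$$\mathbb E\,[s^\top Ob]=\sum_l\mathbb E|s^\top Oc_l|\operatorname{osc}\varphi_l\ge\frac1{\sqrt{2\nu}}\sum_i[b_i]\ge\sqrt{\nu/2}.\qquad∎$$

### C. Proof of Lemma 3

Let $\kappa=4\beta\sqrt p$, and fix a solution of $\mathrm L(\kappa)$. We work in the original basis, so we must verify (3) for $\delta_j\in T_j^{-1}\mathcal X(T_j\varphi_j)$. By (6), such a point satisfies $\delta_j^\top W_j\delta_j\le|T_j\delta_j|^2\le\beta^2$. By (4) and (5),
$$\delta_j^\top H_j\delta_j\le2\beta^2\rho_j^2,\qquad G_j\delta_j=\tfrac\kappa2G_j\bar\sigma_j\ \text{ for some }\bar\sigma_j\in S_j. \tag{7}$$

Condition $\mathrm L(\kappa)$ implies $\Gamma\succeq\mathbf Q$. For $\eta>0$ and $y\in\mathbb R^n$, put
$$R=(\Gamma-\mathbf Q+\eta I)^{-1},\quad \Omega=\mathbf A^{-1}+\mathbf Z^\top R\mathbf Z,\quad z=\Lambda y,\quad w(\delta)=\sum_jz_j\iota_j\delta_j,$$
$$\gamma=y^\top(\Gamma-\epsilon I)y-z^\top Q_0^\top\Omega Q_0z .$$
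By a Schur complement, (3) holds at $\delta$ if and only if, for all $\eta$ and $y$,
$$2z^\top Q_0^\top\Omega w(\delta)+w(\delta)^\top\mathbf Z^\top R\mathbf Zw(\delta)+w(\delta)^\top\mathbf A^{-1}w(\delta)\le\gamma. \tag{8}$$
Applying (8) at $\pm\kappa\sigma$ gives, for all $\sigma\in\prod_jS_j$,
$$2\kappa|z^\top Q_0^\top\Omega w(\sigma)|+\kappa^2w(\sigma)^\top\Omega w(\sigma)\le\gamma. \tag{9}$$
In particular, $\gamma\ge0$.

The first two terms of (8) depend on $\delta$ only through the vectors $G_j\delta_j$. By (7) and by (9) at $\bar\sigma$, they are at most $\gamma/2$ and $\gamma/4$, respectively.

For the third term, choose $\sigma_j$ attaining $\rho_j$, and average (9) over independent sign changes of the $\sigma_j$. This yields $\kappa^2\sum_jz_j^2\rho_j^2\le\gamma$. By the Cauchy–Schwarz inequality and (7),
$$w(\delta)^\top\mathbf A^{-1}w(\delta)\le p\sum_jz_j^2\,\delta_j^\top H_j\delta_j\le2p\beta^2\sum_jz_j^2\rho_j^2\le\gamma/8 .$$
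The three bounds sum to less than or equal to $\gamma$, which proves (8). ∎

### D. Proof of Theorem 3

Clearly $T_j^\top T_j=W_j$. Let $h=W_j^{1/2}\varphi_j$, so that $|h|\le1$ on $\mathcal B_r$. Let $g$ be a standard Gaussian vector in $\mathbb R^{N_j}$. Each row of $O_j$ is distributed as $g/|g|$, which is independent of $|g|$. With $X$ the norming set,
$$\mathbb E\sum_i\|(O_jh)_i\|_r^2=\mathbb E\|g^\top h\|_r^2\le4\,\mathbb E\max_{x\in X}(g^\top h(x))^2 .$$
Since $\mathbb E\exp\big((g^\top h(x))^2/4\big)\le\sqrt2$, Jensen's inequality bounds the right side by $16\ln(2M)$. Markov's inequality gives the stated probability, and Lemma 3 gives the price.

Polynomials of degree at most $d$ satisfy $|\nabla f|\le d^2\|f\|_r/r$ on the ball [15]. Hence an $r/(2d^2)$-net of the $k$-dimensional ball is norming. Such a net exists with $M\le(1+4d^2)^k$ points, and then $2M\le(10d^2)^k$. ∎

### E. Proof of Lemma 4

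We use the Brascamp–Lieb inequalities [16, Thms. 4.1 and 5.1] in the following form. Suppose the density of $v$ is proportional to the standard Gaussian density times an even log-concave function. Then, for unit vectors $y$ and smooth $g$,
$$\mathbb E(y^\top v)^2\le1,\qquad \mathbb E(y^\top v)^4\le3,\qquad \operatorname{Var}g(v)\le\mathbb E|\nabla g(v)|^2. \tag{10}$$

Let the subspace have dimension $q_0$. We may assume $q_0>2000$, since otherwise any orthonormal basis works. Put $a=\lceil\ln q_0\rceil$, $q_*=\max\{2000,a\}$, and $\theta=1/432$.

Starting from the given subspace, we construct nested subspaces $\mathcal U_q$ of dimensions $q=q_0,q_0-1,\dots,q_*$. Let $\ell_l$ be the squared length of the projection of the $l$-th coordinate vector on $\mathcal U_q$, and let $\Psi_q:=(\sum_l\ell_l^a)^{1/a}$. Since $\ell_l\le1$ and $\sum_l\ell_l=q$, we have $\Psi_{q_0}\le q_0^{1/a}\le e$.

*Claim.* For $q>q_*$, there is a unit vector $u\in\mathcal U_q$ such that, with $\mathcal U_{q-1}:=\mathcal U_q\cap u^\perp$,
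$$|u|_\infty^2\le48\sqrt{\Psi_q}/q,\qquad \Psi_{q-1}\le e^{-\theta/q}\Psi_q. \tag{11}$$

*Step 1: a bounded, nearly isotropic vector.* Let $\ell=\max_l\ell_l$ and $\varrho=4\ell^{1/4}$. The function $\psi(t)=\max\{1-t^4,0\}^4$ is even, log-concave, and $C^2$. Let $v\in\mathcal U_q$ have density proportional to
$$e^{-V(v)}:=e^{-|v|^2/2}\prod_l\psi(v_l/\varrho).$$
Then $|v|_\infty\le\varrho$. With $\omega=-\ln\psi$, we have on $(-1,1)$
$$\omega''(t)\psi(t)=(48t^2+16t^6)(1-t^4)^2\le64t^2,$$
and $\psi(t)\ge1-4t^2$ for all $t$.

Let $\mathbb E_l$ denote expectation under the density with its $l$-th factor omitted. By (10), $\mathbb E_lv_l^2\le\ell$. Since $\ell/\varrho^2\le1/16$,
$$\mathbb E\,\omega''(v_l/\varrho)\le\frac{64\,\mathbb E_l(v_l/\varrho)^2}{\mathbb E_l\,\psi(v_l/\varrho)}\le\frac{128\,\ell}{\varrho^2}.$$
For a unit vector $y\in\mathcal U_q$, it follows that
$$\mathbb E\,\partial_y^2V=1+\varrho^{-2}\sum_ly_l^2\,\mathbb E\,\omega''(v_l/\varrho)\le1+128\,\ell/\varrho^4=\tfrac32 .$$
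The density is $C^2$ with compact support. Integration by parts therefore gives $\mathbb E\big((y^\top v)\,\partial_yV\big)=1$ and $\mathbb E(\partial_yV)^2=\mathbb E\,\partial_y^2V$. By the Cauchy–Schwarz inequality, as in the Cramér–Rao bound,
$$\mathbb E(y^\top v)^2\ge\tfrac23. \tag{12}$$

*Step 2: proof of the claim.* By (10) and (12), $|v|^2$ has mean in $[2q/3,q]$ and variance at most $4q$. The event $\mathcal G=\{q/3\le|v|^2\le4q/3\}$ thus fails with probability at most $36/q<1/54$.

If $\ell_l>0$, the variable $\xi=v_l^2/\ell_l$ satisfies $\mathbb E\xi^2\le3$, and so
$$\tfrac23\le\mathbb E\xi\le\tfrac13+\sqrt{3\,\mathbb P(\xi\ge1/3)} .$$
Hence $\mathbb P(\xi\ge1/3)\ge1/27$. Put $u=v/|v|$. Conditionally on $\mathcal G$, we then have $u_l^2\ge\ell_l/(4q)$ with probability at least $1/54$.

Passing to $\mathcal U_q\cap u^\perp$ replaces $\ell_l$ by $\ell_l-u_l^2\ge0$. Since $a\le q$, we have $(1-\frac1{4q})^a\le1-\frac a{8q}$. Therefore
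$$\mathbb E\Big(\sum_l(\ell_l-u_l^2)^a\ \Big|\ \mathcal G\Big)\le\Big(1-\frac{a\theta}q\Big)\Psi_q^a .$$
Some outcome in $\mathcal G$ thus satisfies the second inequality in (11). It also satisfies the first, because $|u|_\infty^2\le3\varrho^2/q$ and $\ell\le\Psi_q$.

*Step 3: summation.* Iterating (11) gives
$$\Psi_q\le e\Big(\frac{q+1}{q_0+1}\Big)^\theta\le3(q/q_0)^\theta .$$
The selected vectors are orthonormal, and their total contribution is at most
$$48\sqrt3\,q_0^{-\theta/2}\sum_{q=1}^{q_0}q^{\theta/2-1}\le96\sqrt3/\theta .$$
Complete them with any orthonormal basis of $\mathcal U_{q_*}$. This adds at most $q_*\Psi_{q_*}\le3q_*^{1+\theta}q_0^{-\theta}$, which is bounded because $q_*\le2001+\ln q_0$. ∎

### F. Proof of Lemma 5

This is a finite-dimensional Pietsch domination argument [9]. By the minimax theorem, it suffices to show, for every $P\succeq0$, that
$$\operatorname{tr}(PW)\le\tau^2\max\{v^\top Pv:\|v^\top\varphi\|_r\le1\}.$$
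Write $P=\sum_s\zeta_s\zeta_s^\top$, and regard $\zeta_s$ as the functional $v^\top\varphi\mapsto v^\top\zeta_s$ on $F$. Let $h=W^{1/2}\varphi$, so that $\sum_ih_i^2\le1$ on $\mathcal B_r$. The required inequality becomes
$$\sum_{s,i}\zeta_s(h_i)^2\le\tau^2\mu,\qquad \mu:=\max_{f\in F,\ \|f\|_r\le1}\sum_s\zeta_s(f)^2. \tag{13}$$

*Nodal case.* Put $\zeta_{sl}=\zeta_s(\phi_l-\phi_l(0))$. Then $\zeta_s(f)=\sum_l\zeta_{sl}f(x_l)$ for $f\in F$. The little Grothendieck inequality [17, Ch. 5] states that, for $U\succeq0$ and vectors with $|y_l|\le1$,
$$\sum_{l,l'}U_{ll'}\,y_l^\top y_{l'}\le\frac\pi2\max_{\varepsilon_l=\pm1}\varepsilon^\top U\varepsilon .$$
Apply it with $U_{ll'}=\sum_s\zeta_{sl}\zeta_{sl'}$ and $y_l=h(x_l)$. The function $\sum_l\varepsilon_l(\phi_l-\phi_l(0))$ lies in $F$ and has norm at most two. Hence (13) holds with $\tau^2=2\pi$.

*Polynomial case.* Bourgain's theorem [10], [17, Ch. 6] states that every bounded operator from $L^1/H^1_0$ to a Hilbert space is absolutely summing, and hence 2-summing. Explicitly, there is an absolute constant $K_B$ with the following property. Let $g_i\in H^\infty$ satisfy $\sum_i|g_i|^2\le1$ on the unit circle. Let $\lambda_s$ be linear functionals that depend on finitely many Taylor coefficients. Then
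$$\sum_{s,i}|\lambda_s(g_i)|^2\le K_B^2\sup_{g\in H^\infty,\ \|g\|_\infty\le1}\sum_s|\lambda_s(g)|^2. \tag{14}$$

We transfer (14) to $\mathcal P_N$ by the Fejér-kernel device of Bourgain and Pełczyński; see [18]. For $f\in\mathcal P_N$, define the analytic polynomial $\tilde f$ by $\tilde f(e^{\mathrm it})=e^{\mathrm iNt}f(r\cos t)$. For $g\in H^\infty$ with Taylor coefficients $\hat g_l$, put
$$q_g(t)=e^{-\mathrm iNt}\sum_{l=0}^{2N}\Big(1-\frac l{2N}\Big)\hat g_le^{\mathrm ilt}.$$
The sum is a Fejér mean, so $|q_g|\le\|g\|_\infty$. The function $q_g(t)+q_g(-t)$ is a complex polynomial of degree at most $N$ in $r\cos t$. Let $\Pi g$ be this polynomial minus its value at zero. Then $\|\Pi g\|_r\le4\|g\|_\infty$.

If $f(r\cos t)=\sum_{|l|\le N}a_le^{\mathrm ilt}$, then $a_l=a_{-l}$ and $q_{\tilde f}(t)=\sum_l(\frac12-\frac l{2N})a_le^{\mathrm ilt}$. Hence $\Pi\tilde f=f$.

Extend $\zeta_s$ complex-linearly, and apply (14) with $g_i=\tilde h_i$ and $\lambda_s=\zeta_s\circ\Pi$. For $\|g\|_\infty\le1$, the real and imaginary parts of $\Pi g$ lie in $F$ and have norm at most four. The supremum in (14) is therefore at most $32\mu$, and (13) holds with $\tau^2=32K_B^2$.

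Taking the larger of the two constants proves the lemma. ∎

### G. Proof of Lemma 6

The space $F$ has a norming set $X$ with $M\le5N$ points. In the nodal case, take the nodes. In the polynomial case, take the points $r\cos(l\pi/(4N))$, $l=0,\dots,4N$, on the relevant coordinate axis. They are norming by Bernstein's inequality, since $\pi/8<1/2$.

The statement is invariant under a change of basis, so we take $\varphi$ orthonormal for the uniform probability on $X$. Then $|v|\le\|v^\top\varphi\|_r$, and $v\mapsto M^{-1/2}(v^\top\varphi(x))_{x\in X}$ is an isometry into $\mathbb R^M$. By Lemma 4, every subspace of $\mathbb R^N$ has an orthonormal basis $(e_i)$ with
$$\sum_i\|e_i^\top\varphi\|_r^2\le4MC_0\le20C_0N. \tag{15}$$

*Step 1: selection.* We use a one-sided form of the barrier method of [11]. Take $\Sigma$ from Lemma 5, and note that $\operatorname{tr}\Sigma\le1$.

Suppose $P\succ0$ and $\operatorname{tr}(\Sigma P^{-1})\le1$. Then $\Sigma\preceq P$, so $\bar P:=P-\Sigma/3\succeq\frac23P$. With $\mu:=\operatorname{tr}(\Sigma\bar P^{-1}\Sigma\bar P^{-1})$,
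$$\operatorname{tr}(\Sigma\bar P^{-1})-\operatorname{tr}(\Sigma P^{-1})=\tfrac13\operatorname{tr}(\Sigma\bar P^{-1}\Sigma P^{-1})\le\mu/3 .$$
Adding $vv^\top$ to $\bar P$ decreases $\operatorname{tr}(\Sigma\bar P^{-1})$ by
$$\frac{v^\top\bar P^{-1}\Sigma\bar P^{-1}v}{1+v^\top\bar P^{-1}v}.$$
Under the weights that define $\Sigma$, the numerator has mean $\mu$ and the denominator has mean at most $5/2$. Some $v$ therefore gives a decrease of at least $2\mu/5$, and $\bar P+vv^\top$ again satisfies the hypothesis on $P$.

Start from $P=I$ and make $L=\lfloor N/2\rfloor$ such steps. This produces $v_1,\dots,v_L$ with $\|v_t^\top\varphi\|_r\le1$ and $\Sigma\preceq I+\sum_tv_tv_t^\top-L\Sigma/3$. Consequently,
$$W\preceq\frac{6\tau^2}N\Big(I+\sum_tv_tv_t^\top\Big). \tag{16}$$

*Step 2: completion.* Since $2L\le N$, there is an $L$-dimensional subspace orthogonal to all $v_t$. Choose an orthonormal basis $e_1,\dots,e_L$ of it as in (15), and put $c_t=v_t+e_t$. The Gram matrix of the $c_t$ is at least $I$. Thus they are independent, and $\sum_{t\le L}c_tc_t^\top$ dominates the orthogonal projection on their span.

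Let $c_{L+1},\dots,c_N$ be an orthonormal basis of the orthogonal complement of this span, again as in (15). Then $\Xi:=\sum_{i=1}^Nc_ic_i^\top\succeq I$, and
$$\sum_tv_tv_t^\top\preceq2\sum_{t\le L}c_tc_t^\top+2\sum_{t\le L}e_te_t^\top\preceq4\Xi .$$
By (16), $W\preceq30\tau^2\Xi/N$. Moreover,
$$\sum_i\|c_i^\top\varphi\|_r^2\le2L+40C_0N+20C_0N\le(1+60C_0)N .$$
The matrix $T=\tau\sqrt{30/N}\,[c_1\cdots c_N]^\top$ has the required properties. ∎

### H. Proof of Theorem 5

The regressors are distinct monomials, so noise-free data satisfying Assumption 2 exist. Take $b$ from Lemma 2, and put $\alpha=\sqrt{8/\nu}$ and $B=0$. In column $j$, expand $b(x_j)$ in the basis $\varphi_j$, and let $\hat b_j$ be the result of substituting $\delta_j$ for $\varphi_j(x)$. For $\delta_j\in\kappa S_j$, we have $|\hat b_j|_1\le2\kappa$.

*(i)* Let $O=[I_\nu\ 0]^\top\in\mathbb R^{n\times\nu}$. Let the first column of $A(x)$ be $\alpha\sqrt{(n+1)/n}\,Ob(x_1)$, and let the other columns be zero.

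Fix any basis. Lemma 2 provides a sign vector $s$ with $[s^\top Ob]\ge\sqrt{\nu/2}$. At some vertex of the box, therefore, $|s^\top O\hat b_1|\ge\sqrt{\nu/8}$. For $\Gamma=(I+ss^\top)^{-1}$, we have $\Gamma_{11}=n/(n+1)$, and hence
$$\|A_\delta\|_\Gamma^2=\alpha^2\big(|\hat b_1|^2+(s^\top O\hat b_1)^2\big).$$
This is at least one at that vertex and at most $64\kappa^2/\nu$ on $\kappa S_1$. By Lemma 1, for $\kappa<\sqrt\nu/8$, a multiple of $\Gamma$ gives a solution of $\mathrm L(\kappa)$ that violates a vertex LMI.

*(ii)* We first choose $O_1,\dots,O_n\in\mathbb R^{n\times\nu}$ with orthonormal columns such that every matrix $U$ whose $j$-th column is a column of $O_j$ satisfies
$$\|U\|\le\sqrt{8\ln(82\nu)}. \tag{17}$$
Draw the $O_j$ independently and uniformly. Each of the $\nu^n$ matrices $U$ then has independent columns that are uniform on the sphere. Hence $\mathbb P(y^\top Uz>t)\le e^{-nt^2/2}$ for unit vectors $y,z$. The sphere has a $1/4$-net with at most $9^n$ points, and $\|U\|$ is at most twice the maximum of $y^\top Uz$ over this net. For $t^2=2\ln(82\nu)$, the union bound gives a failure probability of at most $(81/82)^n<1$. Thus (17) can be achieved.

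Let $A(x)=\alpha[O_1b(x_1)\cdots O_nb(x_n)]$. By convexity and (17),
$$\|A_\delta\|\le16\kappa\sqrt{\ln(82\nu)/\nu}\quad\text{whenever all }\delta_j\in\kappa S_j .$$
Lemma 1 gives the feasibility of $\mathrm L(\kappa)$ in the stated range.

Suppose the vertex LMIs are feasible in some basis. By Lemma 1, $s^\top A_\delta\Gamma A_\delta^\top s<s^\top\Gamma s$ on the boxes, for every sign vector $s$. The entries of $A_\delta^\top s$ range independently over intervals of lengths $w_j(s)=\alpha[s^\top O_jb]$. Averaging over independent choices of their endpoints gives
$$\tfrac14\sum_j\Gamma_{jj}\,w_j(s)^2<s^\top\Gamma s .$$
By Lemma 2, $\mathbb E\,w_j(s)^2\ge\alpha^2\nu/2=4$. Averaging over $s$ now yields $\operatorname{tr}\Gamma<\operatorname{tr}\Gamma$, a contradiction. ∎
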